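\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathbb M}
\newcommand{\Ex}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the height of iterated balanced capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Radul showed that the multiplication of the capacity monad does not preserve
balanced capacities. We ask how many times it has to be iterated before
balanced capacities on an $n$-point space produce nothing new. We prove that
this height is greater than $n/3$ and is $O(n\log^3 n)$. When a fixed uniform
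error $\eps$ is allowed, we find its exact order: it is $\Theta(n)$ for
$0<\eps<1/2$ and $\Theta(\log n)$ for $1/2\le\eps<1$. The same estimates hold
for convex and for exact capacities.
\end{abstract}

\maketitle

\section{Introduction}

Nykyforchyn and Zarichnyi \cite{NZ} organized the upper-semicontinuous
capacities on compacta into a monad $\M$, whose multiplication is given by the
Sugeno integral. Several classes coming from cooperative game theory are not
preserved by this multiplication. For convex capacities this was shown in
\cite{NZ}. Radul \cite{R1} extended the Bondareva--Shapley theorem
(\cite{Bond}, \cite{Shap}) to compacta, proved that balanced capacities form a
subfunctor $MB$, and gave a six-point example showing that $MB$ is not a
submonad. A four-point example, which also covers exact capacities, appears in
\cite{R2}.

These examples concern a single multiplication, and one could hope to repair
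the failure by multiplying a few more times. Put $B_1X=MBX$, and let $B_{k+1}X$
be the image of $MB(B_kX)$ under the multiplication. Every submonad containing
$MB$ contains all these sets, and the examples above say that $B_2X\ne B_1X$.
For an $n$-point space $X$, let $h(n,\eps)$ be the least $k$ such that $B_kX$
approximates the union of the whole chain with uniform error at most $\eps$.
We prove that
$$\lfloor n/3\rfloor+1\le h(n,0)\le Cn\ln^3n\qquad(n\ge3)$$
with an absolute constant $C$, and that for fixed $\eps$ and $n\to\infty$
$$h(n,\eps)=\begin{cases}\Theta(n),&0<\eps<1/2,\\
\Theta(\log n),&1/2\le\eps<1.\end{cases}$$
So no bounded number of multiplications repairs the failure, even
approximately. Moreover, the error $1/2$ is reached at level
$\lceil\log_2n\rceil$, and any fixed improvement on it needs linearly many
levels. For $\eps=0$ a gap of $\ln^3n$ remains, and we do not know whether
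$h(n,0)=O(n)$.

The closest quantitative work known to us deals with voting and with Boolean
formulas. Fishburn \cite{Fish} studied the number of levels in hierarchies of
weighted majority votes, and the word height is borrowed from him. A family of
sets in which any $r$ members intersect is accepted by a formula built from the
gates ``at least $r$ out of $r+1$'' (\cite{Coh}, see also \cite{HM}).
Kozachinskiy and Podolskii \cite{KP} described the least depth of such a formula
by a two-person game and observed that it is $O(n)$ for fixed $r$. The game and
the covering condition used below are weighted versions of their game and of the
intersection property. Their argument gives depth $O(rn)$, which is quadratic
when $r$ is of order $n$, and it uses the same threshold for all sets. A
capacity assigns a separate threshold to each set, and these thresholds may be
arbitrarily close to $1$. The main difficulty in our upper bound is to obtain a
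nearly linear estimate which does not depend on them.

Section 2 contains the definitions and the reduction to a game. We prove the
upper bound for $h(n,0)$ in Section 3. Section 4 contains the examples which
give the lower bounds, and settles the case $\eps>0$. In Section 5 we show that
passing to convex or exact capacities changes the height by at most one.

\section{Iterated balanced capacities}

A capacity on a compactum $K$ is a monotone function $\nu$ from the closed
subsets of $K$ to $[0,1]$, with $\nu(\emptyset)=0$ and $\nu(K)=1$, which is
upper-semicontinuous: if $\nu(F)<a$, then $\nu<a$ on all closed subsets of some
neighborhood of $F$. Capacities form a compactum $MK$ \cite{NZ}. The Dirac
measure at $x$ is denoted by $\delta_x$.

A capacity $\nu$ is \emph{balanced} if $\sum\lambda_i\nu(A_i)\le1$ for every
finite collection of closed sets $A_i$ and numbers $\lambda_i\ge0$ with
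$\sum\lambda_i\chi_{A_i}\le1$. We use two results of \cite{R1}. First, balanced
capacities form a closed subset $MBK$ of $MK$, and $MB$ is a subfunctor of $M$.
Second, $\nu$ is balanced if and only if its core is non-empty, that is, some
regular probability measure $P$ satisfies $P(F)\ge\nu(F)$ for all closed $F$.

From now on $X$ is a discrete space with $n\ge2$ points. The topology of $MX$ is
then given by the metric $\|\nu-c\|=\max_{F\subset X}|\nu(F)-c(F)|$. Let $K$ be
a closed subset of $MX$, and write $F^t=\{c\in K\mid c(F)\ge t\}$ for
$F\subset X$. The multiplication of $\M$ restricts to the continuous map
$$\mu:MK\to MX,\qquad \mu(\C)(F)=\sup\{t\in[0,1]\mid\C(F^t)\ge t\}.$$
If $\C(F^t)<t$, then compactness and upper-semicontinuity give $\C(F^s)<s$ for
some $s<t$. Hence
\begin{equation}\label{mult}
\mu(\C)(F)\ge t\quad\Longleftrightarrow\quad\C(F^t)\ge t.
\end{equation}

\begin{df}
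Put $B_0X=\{\delta_x\mid x\in X\}$, $B_{k+1}X=\mu(MB(B_kX))$ and
$B_\infty X=\bigcup_kB_kX$. For $\eps\in[0,1)$ the height $h(n,\eps)$ is the
least $k$ such that for each $\nu\in B_\infty X$ there is $c\in B_kX$ with
$\|\nu-c\|\le\eps$.
\end{df}

The sets $B_kX$ are compact and $B_1X=MBX$. They increase with $k$, because
$\mu(\delta_c)=c$. Finiteness of the height will follow from Theorem
\ref{upper}. The next proof uses minimal capacities in the same way as the
example in \cite{R1}.

\begin{lemma}\label{down}
Let $k\ge1$, $c\in B_kX$, $\nu\in MX$ and $\nu\le c$. Then $\nu\in B_kX$.
\end{lemma}

\begin{proof}
Let $K=B_{k-1}X$ and $c=\mu(\C)$ with $\C\in MBK$. For closed $Q\subset K$ put
$$\A(Q)=\max\{\nu(F)\mid F\subset X,\ F^{\nu(F)}\subset Q\},$$
where $\max\emptyset=0$. This function is monotone and $\A(K)=1$. Each set
$F^{\nu(F)}$ contains a Dirac measure, so $\A(\emptyset)=0$. If $\A(Q)<a$,
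choose a point of $F^{\nu(F)}\setminus Q$ for each $F$ with $\nu(F)\ge a$. The
complement of these finitely many points is a neighborhood of $Q$ on whose
closed subsets $\A<a$. Thus $\A\in MK$. By \eqref{mult} we have $\A\le\C$, so
$\A$ is balanced. Also by \eqref{mult}, $\mu(\A)\ge\nu$.

Suppose that $\A(G^t)\ge t>0$. Then $F^{\nu(F)}\subset G^t$ for some $F$ with
$\nu(F)\ge t$. Applying this inclusion to $\delta_x$ for $x\in F$, we get
$F\subset G$, so $\nu(G)\ge t$. Hence $\mu(\A)=\nu$.
\end{proof}

The dual of $\nu\in MX$ is the capacity $d(U)=1-\nu(X\setminus U)$. We call
$d(U)$ the \emph{cost} of $U$. The cost of a family $\Sc$ of subsets of $X$ is
$d[\Sc]=\sum_{U\in\Sc}d(U)$.

\begin{df}
A capacity $\nu\in MX$ with dual $d$ satisfies the covering condition if
$d[\Sc]\ge1$ for each cover $\Sc$ of $X$.
\end{df}

We associate a game with $\nu$. A \emph{position} is a subfamily $\Sc$ of
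$\Sc_d=\{U\subset X\mid d(U)<1\}$. A \emph{move} is a probability distribution
on the subfamilies $\RR\subset\Sc$ such that
$$\Pr(U\in\RR)\le d(U)\quad\text{for each }U\in\Sc.$$
We make a move, the opponent selects any outcome $\RR$ of positive probability,
and $\Sc\setminus\RR$ becomes the new position. The game ends when the position
does not cover $X$. Let $\rho(\Sc)\in\{0,1,\dots,\infty\}$ be the least number of
moves in which we can force the end, starting from $\Sc$.

\begin{lemma}\label{game}
For a position $\Sc$ we have $\rho(\Sc)\le k$ if and only if there is
$c\in B_kX$ such that $c(X\setminus U)\ge1-d(U)$ for each $U\in\Sc$. In
particular, for $k\ge1$ we have $\nu\in B_kX$ if and only if
$\rho(\Sc_d)\le k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Since $d(U)<1$, the inequality
$\delta_x(X\setminus U)\ge1-d(U)$ means that $x\notin U$. This settles the case
$k=0$. Assume the statement for $k$.

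Necessity. Take a move all of whose outcomes satisfy
$\rho(\Sc\setminus\RR)\le k$. For each outcome choose $c_\RR\in B_kX$ satisfying
the inequalities for $\Sc\setminus\RR$. The distribution $P$ of $c_\RR$ is a
finitely supported probability measure, so it is balanced. We have
$P((X\setminus U)^{1-d(U)})\ge1-d(U)$ for $U\in\Sc$. By \eqref{mult} we can take
$c=\mu(P)$.

Sufficiency. Let $c=\mu(\C)$ with $\C\in MB(B_kX)$. Draw $c'\in B_kX$ according
to a measure from the core of $\C$, and put
$\RR=\{U\in\Sc\mid c'(X\setminus U)<1-d(U)\}$. By \eqref{mult} this is a move,
and $\rho(\Sc\setminus\RR)\le k$ for each outcome.

For $\Sc=\Sc_d$ the inequalities say that $c\ge\nu$. So the last assertion
follows from Lemma \ref{down}.
\end{proof}

\section{An upper bound for the height}

Deleting each set independently, with probability equal to its cost, hits any
given family of cost at least $1$ with probability at least $1-1/e$. This is not
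enough for us, since the opponent selects the outcome. The next lemma gives a
guarantee for every outcome. Its proof combines a separation argument, as in
\cite{CV}, with the greedy method for budgeted coverage \cite{KMN}.

\begin{lemma}\label{third}
Let $E$ be a finite set and $a:E\to[0,1]$. Let $\HH$ be a family of subsets of
$E$, equipped with positive weights, such that $\sum_{u\in H}a(u)\ge1$ for each
$H\in\HH$. Then there is a random set $R\subset E$ such that
$\Pr(u\in R)\le a(u)$ for each $u\in E$ and, for every outcome, the members of
$\HH$ meeting $R$ carry at least one third of the total weight.
\end{lemma}

\begin{proof}
We can assume that $\HH\ne\emptyset$ and that the total weight is $1$. Let $f(R)$
be the weight of the members meeting $R$. Call $R$ good if $f(R)\ge1/3$. The set
$E$ is good. Suppose the lemma fails. Then $a$ lies outside the closed convex
set $\mathrm{conv}\{\chi_R\mid R\text{ is good}\}+[0,\infty)^E$. Separation and
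rescaling give $w:E\to[0,\infty)$ such that
\begin{equation}\label{sep}
\sum_{u\in E}a(u)w(u)<1<\sum_{u\in R}w(u)\quad\text{for each good }R.
\end{equation}
Put $L=\{u\mid w(u)\le1\}$ and $\theta=1-\sum_{u\notin L}a(u)$. Then
$$0\le\sum_{u\in L}a(u)w(u)<\theta\qquad\text{and}\qquad
\sum_{u\in H\cap L}a(u)\ge\theta\quad\text{for each }H\in\HH.$$
Let $R$ be a set which is not good, and put $g(u)=f(R\cup\{u\})-f(R)$. Summing
over the members of $\HH$ disjoint from $R$, we obtain
$$\sum_{u\in L}a(u)g(u)\ge\theta(1-f(R))>\frac23\sum_{u\in L}a(u)w(u).$$
So $g(u)>\frac23w(u)$ for some $u\in L$. By \eqref{sep} the set $\{u\}$ is not
good, hence $g(u)\le f(\{u\})<1/3$.

Start with the empty set and add such elements until the set $R$ becomes good.
At that moment $f(R)<2/3$, so $\sum_{u\in R}w(u)\le\frac32f(R)<1$. This
contradicts \eqref{sep}.
\end{proof}

The lemma bounds the number of moves by the logarithm of the number of families
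which have to be hit. There are too many covers of $X$ to apply it directly. We
will therefore examine $X$ block by block, choosing each block so that cheap
families have few incidences with it. For a family $\G$ and $Z\subset X$ we write
$\G|Z=\{G\cap Z\mid G\in\G\}$ for the family of traces, taken without
repetitions. Put
$$\Lambda=4(1+\ln n)\ln(2n).$$

\begin{lemma}\label{block}
Let $\nu$ satisfy the covering condition and let $d$ be its dual. Let $\T$ be a
family with union $Z\subset X$ and $d[\T]<1$. Call a family $\G$ of subsets of
$X$ admissible if it covers $Z$, $\G|Z\subset\T$ and $d[\G]<1$. Then there is a
non-empty set $Y\subset X\setminus Z$ such that
$$\sum_{G\in\G}|G\cap Y|\le\Lambda|Y|\quad\text{for each admissible }\G.$$
\end{lemma}

\begin{proof}
The covering condition implies $Z\ne X$, and the family $\T$ is admissible. Let
$m_\G(y)$ be the number of members of $\G$ containing $y$, and put
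$\lambda=4\ln(2n)$. We claim that there is a probability vector $p$ on
$X\setminus Z$ such that
\begin{equation}\label{price}
\sum_{y\in X\setminus Z}p(y)m_\G(y)\le\lambda\quad\text{for each admissible }\G.
\end{equation}
Otherwise the minimax theorem gives a random admissible family $\G$ with
$\Ex\, m_\G(y)>\lambda$ for each $y\in X\setminus Z$. We will turn it into a cover
of $X$ of cost less than $1$ by randomized rounding (compare \cite{RT}).

Let $\I\subset\T$ be a cover of $Z$ of least cost, and write $d[\I]=1-\theta$,
where $\theta>0$. Since $\G|Z\subset\T$ covers $Z$, we have
$d[\T\setminus(\G|Z)]<\theta$. So the family
$\G^+=\G\cup(\T\setminus(\G|Z))$ satisfies
$$\G^+|Z=\T,\qquad d[\G^+]<1+\theta.$$
For each $T\in\I$ mark one member $G_T$ of $\G^+$ with trace $T$. Now form a
random list of sets by the following mutually independent trials.
\begin{enumerate}
\item For each $T\in\I$, list $T$ with probability $3/4$. Otherwise list a set
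drawn from the distribution of $G_T$.
\item For each $G\subset X$, list $G$ with probability
$\frac14\Pr(G\text{ is an unmarked member of }\G^+)$.
\end{enumerate}
The list always covers $Z$. Let $\xi$ be its cost, counted with repetitions.
Monotonicity of $d$ gives $\xi\ge1-\theta$, while
$$\Ex\,\xi=\tfrac34(1-\theta)+\tfrac14\Ex\, d[\G^+]<1-\theta/2.$$
Markov's inequality for $\xi-(1-\theta)$ gives $\Pr(\xi\ge1)<1/2$. For
$y\in X\setminus Z$, the probabilities that the individual trials cover $y$ add
up to $\frac14\Ex\, m_{\G^+}(y)>\ln(2n)$. By independence, $y$ remains uncovered
with probability less than $1/(2n)$. Thus, with positive probability, the list
covers $X$ and $\xi<1$. This contradicts the covering condition and proves the
claim.

Arrange the values of $p$ as $p_1\ge p_2\ge\dots$. Their sum is $1$, so
$jp_j\ge1/(1+\ln n)$ for some $j$. Let $Y$ consist of the first $j$ points. Then
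\eqref{price} gives $\sum_{y\in Y}m_\G(y)\le\lambda/p_j\le\Lambda j$.
\end{proof}

\begin{theorem}\label{upper}
A capacity $\nu\in MX$ belongs to $B_\infty X$ if and only if it satisfies the
covering condition. In this case $\nu\in B_kX$ for some $k\le Cn\ln^3n$, where
$C$ is an absolute constant. Hence $h(n,0)\le Cn\ln^3n$.
\end{theorem}

\begin{proof}
Necessity. Let $\Sc$ be a cover with $d[\Sc]<1$. Then $\Sc$ is a position, and
every move from it has the empty outcome with positive probability. So
$\rho(\Sc)=\infty$, and $\nu\notin B_\infty X$ by Lemma \ref{game}.

Sufficiency. By Lemma \ref{game} it is enough to end the game in $O(n\ln^3n)$
moves, starting from $\Sc_d$. Put
$$N=1+\Lambda n,\qquad\alpha=\frac1{3nN}.$$
We play in stages, and $\Sc$ always denotes the current position. At the
beginning of a stage $\Sc$ covers $X$, and we have a set $Z$ such that the
family $\T=\Sc|Z$ has cost less than $1$. In the first stage $Z=\emptyset$ and
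$\T=\{\emptyset\}$. Choose $Y$ by Lemma \ref{block}. The objects $Z$, $\T$ and
$Y$ stay fixed during the stage, while $\E=\Sc|(Z\cup Y)$ decreases together
with $\Sc$. The stage lasts until the game ends or $d[\E]<1$. If the game has
not ended, the next stage begins with $Z\cup Y$ in place of $Z$.

For a subfamily $H\subset\E$ put
$$\ell(H)=|\T\setminus H|+\sum_{G\in H}|G\cap Y|.$$
Before each move choose, for every $T\in\Sc|Z$, a member $G_T$ of $\E$ of least
cost among those with trace $T$ on $Z$. Let $\G_0$ be the family of these
members. We use two kinds of moves.
\begin{enumerate}
\item[(I)] If $d[\G_0]\ge1$, draw $T$ with probability $d(G_T)/d[\G_0]$, and
delete all $U\in\Sc$ with $U\cap Z=T$.
\item[(II)] If $d[\G_0]<1$, apply Lemma \ref{third} to the set $\E$, the function
$d$ and the family $\HH=\{H\subset\E\mid d[H]\ge1\}$ with the weights
$\alpha^{\ell(H)}$. Delete all $U\in\Sc$ with $U\cap(Z\cup Y)\in R$.
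\end{enumerate}
Both are legal, because $d(G_{U\cap Z})\le d(U\cap(Z\cup Y))\le d(U)$ for
$U\in\Sc$.

Let $D$ be the number of members of $\T$ which disappear from $\Sc|Z$ during the
stage. Suppose that another stage follows, with initial family $\T'$. Then $\T'$
is the final value of $\E$, and it is admissible in the sense of Lemma
\ref{block}. So at most $\Lambda|Y|$ of its members meet $Y$. Its other members
belong to $\T$ and have not disappeared. Therefore
$$|\T'|\le|\T|-D+\Lambda|Y|.$$
The sets $Y$ of different stages are non-empty and disjoint, so there are at
most $n$ stages. In the last one we have $D\le|\T|$. Summing these
inequalities, we get
\begin{equation}\label{amort}
|\T|\le N\ \text{ in each stage},\qquad\sum_{\text{stages}}D\le N.
\end{equation}

A stage contains at most $D$ moves of kind (I). To count the moves of kind (II),
consider
$$\Phi=\sum_{H\subset\E,\ d[H]\ge1}\alpha^{\ell(H)}.$$
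This number never increases during the stage, and each move of kind (II)
multiplies it by at most $2/3$. Every member of $\E$ has the form $T\cup A$ with
$T\in\T$ and $A\subset Y$. Summing over all families of such sets and using
$(1+\alpha)^n-1\le2n\alpha$, we obtain
$$\Phi\le\Big((1+\alpha)\prod_{\emptyset\ne A\subset Y}(1+\alpha^{|A|})\Big)^{|\T|}
\le\exp\big(N(\alpha+(1+\alpha)^n-1)\big)\le e.$$

On the other hand, just before a move of kind (II) we have $d[\G_0]<1\le d[\E]$.
Add members of $\E$ to $\G_0$ one at a time until the cost is at least $1$, and
call the resulting family $H$. Since $\Sc$ still covers $X$, the family $\G_0$
covers $Z$. So $H$ without its last member is admissible, and
$\sum_{G\in H}|G\cap Y|\le(\Lambda+1)|Y|$. If $T\in\T\setminus H$, then either
$T$ has disappeared from $\Sc|Z$, or the member $G_T$ of $H$ meets $Y$.
Consequently
$$\ell(H)\le D+2(\Lambda+1)|Y|,\qquad\Phi\ge\alpha^{D+2(\Lambda+1)|Y|}.$$
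Comparing the two bounds for $\Phi$, we see that the stage contains at most
$$1+\frac{1+(D+2(\Lambda+1)|Y|)\ln(3nN)}{\ln(3/2)}$$
moves of kind (II). In particular every stage is finite, so the game ends.
By \eqref{amort} and the inequality $(\Lambda+1)n\le2N$, the total number of
moves is at most
$$N+n+\frac{n+5N\ln(3nN)}{\ln(3/2)}=O(n\ln^3n).$$
\end{proof}

\section{Lower bounds and approximation}

We begin with an explicit example, which shows that Theorem \ref{upper} is
optimal up to the logarithmic factor.

\begin{theorem}\label{lower}
We have $h(n,0)\ge\lfloor n/3\rfloor+1$ for each $n\ge3$.
\end{theorem}

\begin{proof}
Choose $s=\lfloor n/3\rfloor$ disjoint triples in $X$, and let $W$ be the set of
the remaining points. By an edge we mean a set $W\cup\{x,y\}$, where $x$ and $y$
are distinct points of one triple. Put $d(\emptyset)=0$, put $d(U)=1/(2s)$ if $U$
is a non-empty subset of an edge, and put $d(U)=1$ otherwise. Let $\nu$ be the
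capacity with dual $d$. At least $2s$ edges are needed to cover $X$, so
$\nu\in B_\infty X$ by Theorem \ref{upper}.

Say that a position has type $j$ if it consists of all three edges of $j$
triples and of two edges of each of the other $s-j$ triples. Such a position
covers $X$. Suppose $j\ge1$. Give weight $1$ to the edges of the complete
triples and weight $2$ to the other edges. For any move, the expected weight of
$\RR$ is at most
$$\frac{3j+4(s-j)}{2s}<2.$$
Hence the opponent can select an outcome of weight at most $1$, and it leads to a
position of type $j$ or $j-1$. Starting from type $s$, the game cannot be forced
to end in $s$ moves. By Lemma \ref{game}, $\nu\notin B_sX$.
\end{proof}

For $n=3$ this gives $B_2X\ne B_1X$, since otherwise the chain would be constant
from $B_1X$ on. Three points is the least possible number, because on two points
the covering condition is equivalent to balancedness.

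For large $n$ the capacity in the last proof is within $O(1/n)$ of a balanced
one, so approximation requires other examples. Let $\F$ be a family of subsets
of $X$ in which any $r$ members, not necessarily distinct, have a common point.
Define $\nu_{\F,r}\in MX$ to be $r/(r+1)$ on the proper subsets of $X$ which
contain a member of $\F$, and $0$ on the other proper subsets. A non-empty set
either costs $1$, or costs $1/(r+1)$ and is disjoint from a member of $\F$. No
$r$ sets of the second kind cover $X$. So Theorem \ref{upper} gives
\begin{equation}\label{inter}
\nu_{\F,r}\in B_\infty X.
\end{equation}

For $t\in(0,1)$ we call $\F$ a \emph{$(k,t)$-family} if some $c\in B_kX$ satisfies
$c(F)\ge t$ for all $F\in\F$. Let $q$ be odd. A \emph{$q$-ary majority tree} of
depth $k$ is the complete rooted $q$-ary tree of depth $k$ with leaves labelled by
points of $X$. A leaf accepts a set $F$ if its label lies in $F$. Any other
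vertex accepts $F$ if most of its children do, and the tree accepts $F$ if its
root does. A tree accepts exactly one of the sets $F$ and $X\setminus F$.

The support of a balanced capacity on $B_kX$ can be arbitrarily large. The
second part of the next lemma replaces it by a sample of bounded size, using
probabilistic amplification in the spirit of \cite{Val}.

\begin{lemma}\label{sample}
Let $\F$ be a $(k,t)$-family.
\begin{enumerate}
\item There is a random point of $X$ which belongs to each $F\in\F$ with
probability at least $t^k$.
\item If $t>1/2$, there is a random $q$-ary majority tree of depth $k$ which
accepts each $F\in\F$ with probability at least $3/4$. Here $q\ge3$ is an odd
number depending only on $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A $(0,t)$-family has a common point. Let $\F$ be a $(k+1,t)$-family, witnessed by
$\mu(\C)$ with $\C\in MB(B_kX)$. Draw $c'$ according to a measure from the core
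of $\C$, and put $\F'=\{F\in\F\mid c'(F)\ge t\}$. Then $\F'$ is a random
$(k,t)$-family, and by \eqref{mult} it contains each $F\in\F$ with probability at
least $t$. Part (1) follows by induction.

For part (2), choose $\gamma\in(0,1/4]$ with $t(1-\gamma)>1/2$. Choose an odd
$q\ge3$ such that, among $q$ independent trials with success probability at least
$t(1-\gamma)$, a majority succeeds with probability at least $1-\gamma$. We prove
the statement by induction, with $1-\gamma$ in place of $3/4$. For $k=0$ take a
common point. For the inductive step, draw $\F'$ as above and then draw a tree of
depth $k$ for $\F'$. This tree accepts each $F\in\F$ with probability at least
$t(1-\gamma)$. Repeat the whole experiment $q$ times independently, and join the
resulting trees under a new root.
\end{proof}

\begin{theorem}\label{approx}
For each $\eps\in(0,1)$ there is $a_\eps>0$ such that, for all sufficiently large
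$n$,
\begin{align*}
a_\eps n&\le h(n,\eps)\le2\lceil1/\eps\rceil n&&\text{if }0<\eps<1/2,\\
a_\eps\ln n&\le h(n,\eps)\le\lceil\log_2n\rceil&&\text{if }1/2\le\eps<1.
\end{align*}
The upper bounds hold for all $n\ge2$.
\end{theorem}

\begin{proof}
The linear lower bound. Let $\eps<1/2$ and $k=h(n,\eps)$. Fix $r\ge2$ such that
$t=r/(r+1)-\eps>1/2$, and take $q$ from Lemma \ref{sample}. Put
$m=\lceil\exp(n/(r2^{r+1}))\rceil$, so that $m\ge r$ for large $n$. We need $m$
sets which are $r$-independent in the sense of \cite{KS}. Choose
$A_1,\dots,A_m\subset X$ independently and uniformly, and write $A_i^1=A_i$,
$A_i^0=X\setminus A_i$. The probability that some $r$ of these $2m$ sets, with
distinct lower indices, have empty intersection is at most
$$(2m)^r\exp(-n/2^r)\le4^r\exp(-n/2^{r+1}).$$
This is less than $1$ for large $n$. Fix sets for which all such intersections
are non-empty.

For $\sigma\in\{0,1\}^m$ put $\F_\sigma=\{A_i^{\sigma_i}\mid1\le i\le m\}$. By
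\eqref{inter}, the capacity $\nu_{\F_\sigma,r}$ is within $\eps$ of $B_kX$. Hence
$\F_\sigma$ is a $(k,t)$-family. By Lemma \ref{sample} and averaging, some $q$-ary
majority tree of depth $k$ accepts $A_i^{\sigma_i}$ for at least $3m/4$ indices
$i$.

A fixed tree accepts exactly one of $A_i^0$ and $A_i^1$ for each $i$. By
Hoeffding's inequality it serves in this way for at most $2^me^{-m/8}$ words
$\sigma$. There are $n^{q^k}$ trees, so $n^{q^k}e^{-m/8}\ge1$. Thus
$$k\ge\frac1{\ln q}\Big(\frac n{r2^{r+1}}-\ln(8\ln n)\Big).$$

The linear upper bound. Let $\nu\in B_\infty X$ and $j=\lceil1/\eps\rceil$. Let
$\nu'$ be the capacity equal to $\min\{\nu,1-\eps\}$ on the proper subsets of $X$.
Then $\|\nu-\nu'\|\le\eps$, the capacity $\nu'$ satisfies the covering condition,
and every non-empty set costs at least $\eps$ in the game of $\nu'$. So in this
game every cover has a subfamily with at most $j$ members and cost at least $1$.
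The initial position has at most $2^{nj}$ such subfamilies. By Lemma \ref{third}
with equal weights, we can destroy at least one third of the remaining ones in
each move. Since $2^{nj}(2/3)^{2nj}<1$, the game ends within $2nj$ moves. Hence
$\nu'\in B_{2nj}X$.

The logarithmic lower bound. Let $\eps<1$ and $k=h(n,\eps)$. Fix $r\ge2$ such that
$t=r/(r+1)-\eps>0$. For large $n$, let $b\ge2$ be the largest power of $2$ with
$2b^r\le n$. The $r$-dimensional projective space over the field with $b$ elements
has fewer than $2b^r$ points, so we can regard it as a subset of $X$. Let $\F$ be
the family of its hyperplanes. Any $r$ of them meet, hence $\F$ is a
$(k,t)$-family by \eqref{inter}. Each point of $X$ lies in a fraction at most
$(b^r-1)/(b^{r+1}-1)<1/b$ of the hyperplanes. Lemma \ref{sample} gives $t^k<1/b$.
Since $b>\frac12(n/2)^{1/r}$, the required bound follows.

The logarithmic upper bound. For each non-empty $A\subset X$ with $|A|\le2^k$
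there is $c_A\in B_kX$ such that $c_A(F)\ge1/2$ whenever $F$ meets $A$. Indeed,
for a singleton we take the Dirac measure. Otherwise we split $A$ into non-empty
parts $A'$, $A''$ of size at most $2^{k-1}$, put
$c_A=\mu(\frac12\delta_{c_{A'}}+\frac12\delta_{c_{A''}})$ and use \eqref{mult}.
Take $A=X$ and $k=\lceil\log_2n\rceil$. By Lemma \ref{down}, $B_kX$ contains the
capacity equal to $1/2$ on all non-empty proper subsets of $X$. Every capacity is
within $1/2$ of this one.
\end{proof}

So the Hausdorff distance between $B_kX$ and $B_\infty X$ has three regimes as
$n\to\infty$. It tends to $1$ if $k=o(\log n)$, to $1/2$ if $k\ge\log_2n$ and
$k=o(n)$, and to $0$ if $k/n\to\infty$.

\section{Convex and exact capacities}

A capacity on a compactum is \emph{convex} if
$\nu(F\cup G)+\nu(F\cap G)\ge\nu(F)+\nu(G)$ for all closed $F$ and $G$. It is
\emph{exact} if it is the pointwise infimum of a non-empty closed convex set of
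probability measures. These classes are closed, and they form subfunctors $MC$
and $ME$ of $MB$ (see \cite{NZ} and \cite{R2}). Both contain all probability
measures.

Let $\Gamma$ be $MC$ or $ME$. Define $\Gamma_kX$, $\Gamma_\infty X$ and
$h_\Gamma(n,\eps)$ as in Section 2, with $\Gamma$ in place of $MB$. Then
$\Gamma_kX\subset B_kX$.

\begin{theorem}
For $\Gamma\in\{MC,ME\}$, $n\ge2$ and $\eps\in[0,1)$ we have
$$h(n,\eps)\le h_\Gamma(n,\eps)\le h(n,\eps)+1.$$
\end{theorem}

\begin{proof}
We use three observations.

(a) Each $c\in B_kX$ is dominated by a member of $\Gamma_kX$. Indeed, by Lemma
\ref{game} the game of $c$ can be ended in $k$ moves, and the necessity part of
that lemma builds a dominating capacity from probability measures only.

(b) The pointwise minimum of a non-empty finite set $L\subset\Gamma_kX$ belongs to
$\Gamma_{k+1}X$. It equals $\mu(\C)$, where $\C(Q)=1$ if $Q\supset L$ and $\C(Q)=0$
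otherwise. This capacity $\C$ is convex and exact.

(c) Each $\nu\in\Gamma_\infty X$ satisfies $\nu(F\cap G)\ge\nu(F)+\nu(G)-1$. This
inequality holds for convex and for exact capacities on any compactum. If it
holds for all members of $K=\Gamma_kX$, then
$F^s\cap G^t\subset(F\cap G)^{s+t-1}$ whenever $s+t\ge1$. By \eqref{mult} it then
holds for $\mu(\C)$ with $\C\in\Gamma K$.

We prove the right inequality first. Let $k=h(n,\eps)$, and let $d$ be the dual
of $\nu\in\Gamma_\infty X$. By (c), $d$ is subadditive. For a non-empty proper
subset $V$ of $X$ put
$$d_V(U)=\begin{cases}\min\{d(U),1-d(V)\},&U\cap V=\emptyset,\\
d(U),&U\cap V\ne\emptyset.\end{cases}$$
This is the dual of a capacity $\nu_V$ with $\nu_V\ge\nu$ and
$\nu_V(V)\ge d(V)$. Consider a cover of $X$. If $d_V=d$ on all its members, its
cost is at least $1$ by subadditivity. Otherwise some member disjoint from $V$
costs $1-d(V)$, and the members meeting $V$ cost at least $d(V)$ in total. Hence
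$\nu_V\in B_\infty X$ by Theorem \ref{upper}.

By (a) there is $c_V\in\Gamma_kX$ with $c_V\ge\nu_V-\eps\ge\nu-\eps$. By (c),
$$c_V(X\setminus V)\le1-c_V(V)\le1-d(V)+\eps=\nu(X\setminus V)+\eps.$$
Thus $\min_Vc_V$ is within $\eps$ of $\nu$, and it belongs to $\Gamma_{k+1}X$ by
(b).

For the left inequality, let $k=h_\Gamma(n,\eps)$. We have $k\ge1$, since the
minimum of all Dirac measures lies in $\Gamma_1X$ and is at distance $1$ from each
of them. Take $\nu\in B_\infty X$. By (a) it is dominated by a member of
$\Gamma_\infty X$, so there is $c\in\Gamma_kX\subset B_kX$ with $c\ge\nu-\eps$.
The capacity $\min\{c,\nu\}$ is within $\eps$ of $\nu$, and it belongs to $B_kX$
by Lemma \ref{down}.
\end{proof}

\end{document}
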